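# THE PRICE OF FEEDBACK: ASYMPTOTICALLY SHARP ELLIPSOIDS AND BANDS FOR FINITE-DIMENSIONAL LATENT TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a repeatedly randomized study, later covariates can respond to earlier outcomes. We determine the worst-case cost of this feedback when effect curves lie in a known $p$-dimensional dictionary and label noise is conditionally sub-Gaussian with known scale $\sigma$. We consider subject-level Gram matrices $V\succeq\lambda I$ with a budget $\Gamma$ for $\log\det(V/\lambda)$. The sizes below are first-order statements as $\Gamma/p\to\infty$.

A damped least-squares recursion gives a level $1-\eta$ confidence ellipsoid with squared radius
$$\sigma^2\min_{1/2<g\le1}g^2\Big\{\Gamma+\frac{2\log(1/\eta)}{2g-1}\Big\}.$$
For $p\ge2$ and every $\eta\le1/4$, no estimator does better over all predictable designs. At fixed $\eta$, the radius is half that of the standard self-normalized ellipsoid.

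For a normalized dictionary, the estimator gives a population confidence band with bias allowance $\frac12\sigma\sqrt{\Gamma/\lambda}$. It also gives a finite-sample conformal band for a new subject's latent curve. With enough calibration subjects, its cutoff exceeds a slightly higher-level oracle cutoff by at most $\sigma\sqrt{\Gamma/\lambda}$, with high probability. For $p\ge3$, no number of subjects improves either constant. We prove this by constructing two Gaussian mixed models that generate identically distributed data under one known deterministic feedback rule, although every subject's design has full rank.

## 1 INTRODUCTION

A longitudinal trial randomizes treatment, but it usually does not control the context in which treatment is delivered. Recent activity, availability and continued participation all depend on what has already happened. This feedback affects both the population treatment-effect surface and the prediction of a new subject's latent effect curve.

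Anonymous (2027), referred to below as the source paper, constructs bands for these two targets. Its conformal band replaces each unobserved calibration curve by a recovery ellipsoid. Under feedback it uses the ridge ellipsoid of Abbasi-Yadkori et al. (2011), whose radius contains a log-determinant. Its smaller chi-square and $F$ ellipsoids require an exogenous design. Two questions remain. Is the ridge radius the right one? Can calibration across many subjects avoid its log-determinant?

In the worst case, both answers are negative. When the log-determinant is large relative to the dimension, the radius can be halved. The remaining half is a limit on identification, so it persists even when the distribution of the observed data is known.

Table 1: First-order worst-case costs at fixed error levels as $\Gamma/p\to\infty$, under the conditions of Sections 2 and 3.

| Target | Quantity | Sharp value | Lower bound |
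|---|---|---|---|
| One subject's coefficients | Radius in the $V$-norm | $\frac12\sigma\sqrt\Gamma$ | $p\ge2$, every estimator |
| Population mean effect | Limiting half-width | $\frac12\sigma\sqrt{\Gamma/\lambda}$ | $p\ge3$, any number of subjects |
| New subject's latent curve | Excess over the oracle band | $\sigma\sqrt{\Gamma/\lambda}$ | $p\ge3$, any number of subjects |

For one adaptive regression, logarithmic inflation goes back to Lai and Wei (1982). The standard finite-sample bound uses the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011), and Flynn et al. (2023) tighten it. Other confidence sets use online predictions (Abbasi-Yadkori et al., 2012; Jun and Kim, 2024; Clerico et al., 2025). Lattimore (2023) shows that least squares can incur the usual order of error. Khamaru et al. (2021) and Lin et al. (2023) give minimax lower bounds up to constants. To our knowledge, the optimal leading constant and its dependence on the confidence level were not known.

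Two earlier ideas motivate our recursion. Wei (1987) shows that, for least squares, estimation error and accumulated prediction error together account for the log-determinant. Reducing the gain trades one for the other. The limiting gain $1/2$ is the critical gain of stochastic approximation (Major and Révész, 1973).

For many subjects with exogenous designs, random-coefficient distributions can be identified by deconvolution (Arellano and Bonhomme, 2012). Chamberlain (2022) shows that feedback can destroy identification under conditional moment restrictions, and Lee (2025) develops partial identification. Qian et al. (2020) justify mixed-model likelihoods when covariates depend on the random effects only through observed history. Our example satisfies this last condition and has known Gaussian noise, yet it attains the largest possible ambiguity to first order. Its running-average covariates resemble the example of Lai and Wei (1982). Zheng et al. (2026) give a different approach to latent conformal prediction, based on a specified class of response laws.

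## 2 TARGETS AND METHODS

### 2.1 Model and inferential targets

We condition on any separate fitting sample and assume that subjects are independent and identically distributed. Subject $i$ has effect curve
$$\tau_i(u)=b(u)^\top\theta_i,\qquad u\in\mathcal U,\quad\theta_i\in\mathbb R^p.$$
The dictionary $b$ is known and the law of $\theta_i$ is unrestricted. We write $|\cdot|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $e_0,\dots,e_{p-1}$ for the coordinate vectors.

Suppress the subject index. At recovery visit $t$, we observe a query $x_t=b(U_t)$ and a label
$$y_t=x_t^\top\theta+\nu_t.$$
An omitted visit has $x_t=0$ and $y_t=0$. The sequence $(x_t,y_t)$ is the subject's *record*.

**Assumption 1 (Predictable recovery).** *There is a filtration $(\mathcal G_t)$ for which $\theta$ is $\mathcal G_0$-measurable, $x_t$ is $\mathcal G_{t-1}$-measurable, and $\nu_t$ is $\mathcal G_t$-measurable. For a known $\sigma>0$,*
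$$\mathbb E(e^{a\nu_t}\mid\mathcal G_{t-1})\le e^{a^2\sigma^2/2}\qquad(a\in\mathbb R).$$
*Almost surely, only finitely many queries are nonzero.*

This is the recovery setting of the source paper, without a deterministic limit on the number of visits. Its Lemma 6 verifies the noise condition for inverse-propensity weighted labels up to an envelope-violation time. When that device is used, the violation probability is added to the conformal error budget.

Fix an information level $\lambda>0$ and put
$$V=\sum_tx_tx_t^\top,\qquad\Lambda=\log\det(V/\lambda).$$
Let $\mathcal P(\Gamma,\eta)$ contain the populations satisfying Assumption 1 and
$$V\succeq\lambda I\ \text{almost surely},\qquad\mathbb E\Lambda\le\Gamma,\qquad\mathbb P(\Lambda>\Gamma)\le\eta.$$
In this class, every unit contrast has nominal standard error at most $\sigma/\sqrt\lambda$ for every subject.

The population target is $\tau(u)=b(u)^\top\mathbb E\theta$. The personal target is $\tau_{m+1}$, given $m$ calibration records and the new subject's history. Throughout, $\ell=\log(1/\eta)$ and
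$$\rho(\Gamma,\ell)^2=\inf_{1/2<g\le1}g^2\Big(\Gamma+\frac{2\ell}{2g-1}\Big).\tag{1}$$
For $\Gamma,\ell>0$, the infimum is attained when $2g-1$ is the positive root of $\Gamma x^2+\ell x=\ell$. Hence $\rho(\Gamma,\ell)^2<\Gamma+2\ell$. When $\ell=o(\Gamma)$, we have $\rho(\Gamma,\ell)\sim\frac12\sqrt\Gamma$.

### 2.2 Damped recovery

For $\lambda_0>0$, define
$$A_t=\lambda_0I+\sum_{s\le t}x_sx_s^\top,\qquad q_t=x_t^\top A_{t-1}^{-1}x_t,\qquad L_t=\log\det(A_t/\lambda_0).$$
Thus $L_t-L_{t-1}=\log(1+q_t)$. Given a gain $g\in[1/2,1]$ and a starting value $\vartheta_0$, set
$$\vartheta_t=\vartheta_{t-1}+\frac{1-(1+q_t)^{-g}}{q_t}A_{t-1}^{-1}x_t\,(y_t-x_t^\top\vartheta_{t-1}).\tag{2}$$
There is no update when $x_t=0$. The choice $g=1$, $\vartheta_0=0$ is ridge regression.

We can remove the starting value, and with it the need for a bound on $|\theta|$. Take $\lambda_0=\epsilon^2\lambda$ with $0<\epsilon<1$. Let $F(v)$ be the final value of (2) started at $v$. When $V\succeq\lambda I$, the affine map $F$ has a unique fixed point, as shown in Appendix A. We denote it by $\widehat\theta$. For $g>1/2$, its recovery radius is
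$$r=\frac{\sigma g}{1-\epsilon}\Big\{\Lambda+p\log(1+\epsilon^{-2})+\frac{2\ell}{2g-1}\Big\}^{1/2}.\tag{3}$$

### 2.3 Population and personal bands

For a prespecified $\Gamma>0$, put $\epsilon=p/(p+\Gamma)$ and $\Gamma'=\Gamma+p\log(1+\epsilon^{-2})$. Define
$$B=\frac{\sigma\sqrt{\Gamma'}}{2(1-\epsilon)\sqrt\lambda},\qquad\Delta=\frac{2\sigma\rho(\Gamma',\ell)}{(1-\epsilon)\sqrt\lambda}.$$
As $\Gamma/p\to\infty$, we have $\epsilon\to0$ and $\Gamma'/\Gamma\to1$. For fixed $\eta$, therefore,
$$B\sim\tfrac12\sigma\sqrt{\Gamma/\lambda},\qquad\Delta\sim\sigma\sqrt{\Gamma/\lambda}.\tag{4}$$

**Population band.** Compute $\widehat\theta_i$ with $g=1/2$. Form any confidence band for the mean of the independent curves $b(u)^\top\widehat\theta_i$, and widen it by $B|b(u)|$ on each side.

**Personal band.** Fix $\gamma\in(0,1)$ and $0<\eta<\gamma/4$. Use the gain attaining $\rho(\Gamma',\ell)$. A frozen rule maps each subject's history to a center $c_i(u)$ and a positive scale $s_i(u)$. The oracle and feasible scores are
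$$S_i=\sup_u\frac{|\tau_i(u)-c_i(u)|}{s_i(u)},\qquad S_i^+=\sup_u\frac{|b(u)^\top\widehat\theta_i-c_i(u)|+r_i\|b(u)\|_{V_i^{-1}}}{s_i(u)}.$$
We assume that these suprema are measurable, and set $S_i^+=\infty$ unless $V_i\succeq\lambda I$. Let $q^+$ be the $k$th smallest calibration score, where $k=\lceil(m+1)(1-\gamma+\eta)\rceil$, with $q^+=\infty$ if $k>m$. Report
$$\mathcal C(u)=[c_{m+1}(u)\pm q^+s_{m+1}(u)].\tag{5}$$
This calibration step is that of the source paper. Only the recovery set has changed.

## 3 COVERAGE GUARANTEES

The first result applies to any adaptive linear regression satisfying Assumption 1.

**Theorem 1 (Damped confidence sequence).** *Suppose Assumption 1 holds and $\vartheta_0$ is $\mathcal G_0$-measurable. For fixed $g\in(1/2,1]$, with probability at least $1-\eta$, simultaneously for all $t$,*
$$\|\vartheta_t-\theta\|_{A_t}^2\le\lambda_0|\vartheta_0-\theta|^2+\sigma^2g^2\Big(L_t+\frac{2\ell}{2g-1}\Big).\tag{6}$$
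*For $g=1/2$ and $\vartheta_0=\theta$, the final values satisfy*
$$\mathbb E\|\vartheta_\infty-\theta\|_{A_\infty}^2\le\tfrac14\sigma^2\,\mathbb EL_\infty.\tag{7}$$

The case $g=1$ is the known ridge bound. Appendix A proves the general case by reducing each update to one dimension and constructing an exponential supermartingale.

**Corollary 1 (Recovery without a coefficient bound).** *Under Assumption 1, for $g>1/2$,*
$$\mathbb P\{V\succeq\lambda I,\ \|\widehat\theta-\theta\|_V>r\}\le\eta.$$
*For $g=1/2$ and the tuning in Section 2.3, every population in $\mathcal P(\Gamma,\eta)$ satisfies $\mathbb E|\widehat\theta-\theta|^2\le B^2$.*

Let $q(a)$ denote the $a$-quantile of the oracle score.

**Theorem 2 (Population and personal bands).**

*(a) In $\mathcal P(\Gamma,\eta)$, if $\mathbb E|\theta|<\infty$, the widened population band covers $\tau$ whenever the initial band covers its own target. If two populations in this class have the same record law, their coefficient laws are within $2B$ in the 2-Wasserstein distance.*

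*(b) Under Assumption 1 alone, the band (5) covers $\tau_{m+1}$ simultaneously on $\mathcal U$ with marginal probability at least $1-\gamma$.*

*(c) If the population is in $\mathcal P(\Gamma,\eta)$, $|b(u)|\le s_i(u)$ for all $u$, and $m\ge4/\eta$, then*
$$\mathbb P\{q^+\le q(1-\gamma+4\eta)+\Delta\}\ge1-e^{-m\eta^2/2}.$$

*Proof.* Corollary 1 gives $|\mathbb E\widehat\theta-\mathbb E\theta|\le B$, which proves the first claim in (a). For the second, couple the two populations through their common record. They then share $\widehat\theta$, and Minkowski's inequality applies.

For (b), append an unobserved recovery record to the future subject. Exchangeability gives $\mathbb P(S_{m+1}^+\le q^+)\ge1-\gamma+\eta$. Corollary 1 and Cauchy–Schwarz give $\mathbb P(S_{m+1}>S_{m+1}^+)\le\eta$. A union bound proves the claim.

For (c), with probability at least $1-2\eta$, a subject satisfies both $\|\widehat\theta_i-\theta_i\|_{V_i}\le r_i$ and $\Lambda_i\le\Gamma$. On this event,
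$$S_i^+\le S_i+2r_i/\sqrt\lambda\le S_i+\Delta.$$
Each feasible score is therefore at most $q(1-\gamma+4\eta)+\Delta$ with probability at least $1-\gamma+2\eta$. Since $k\le m(1-\gamma+3\eta/2)$, Hoeffding's inequality completes the proof. □

If $\mathbb E|\theta|^2<\infty$, an ordinary central-limit band for the mean of the fitted curves has vanishing width as the number of subjects grows. The population half-width then tends to $B|b(u)|$.

### 3.1 Limits under feedback

Let $r^*(p,\Gamma,\eta)$ be the infimum of the numbers $a$ for which some estimator $\widetilde\theta$, computed from one record, satisfies
$$\mathbb P\{V\succeq\lambda I,\ \Lambda\le\Gamma,\ \|\widetilde\theta-\theta\|_V>\sigma a\}\le\eta$$
in every model obeying Assumption 1. The estimator may use $p,\sigma,\lambda,\Gamma$ and $\eta$.

**Theorem 3 (Optimal radius).** *As $\Gamma/p\to\infty$, uniformly over $p\ge2$ and $0<\eta\le1/4$,*
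$$r^*(p,\Gamma,\eta)=(1+o(1))\,\rho\big(\Gamma,\log(1/\eta)\big).$$
*The lower bound holds with Gaussian noise and with the smaller loss $\sqrt\lambda\,|e_0^\top(\widetilde\theta-\theta)|$.*

Thus (1) gives the whole first-order tradeoff between the log-determinant and the confidence level. The designs used for this theorem may depend on $\theta$, as Assumption 1 permits. The next construction uses only observed labels.

**Theorem 4 (Indistinguishable Gaussian populations).** *Fix $\eta\in(0,1)$, and let $\Gamma/p\to\infty$ with $p\ge3$. Take $b(u)=u$ on the unit ball and independent $N(0,\sigma^2)$ label noise. Eventually, there exist a number*
$$R=(1-o(1))\,\tfrac12\sigma\sqrt{\Gamma/\lambda},$$
*one deterministic rule for choosing queries and stopping from past labels, and two singular Gaussian coefficient laws with the following properties.*

1. *The resulting populations $P_+$ and $P_-$ belong to $\mathcal P(\Gamma,\eta)$.*
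2. *Their records have exactly the same law.*
3. *Under $P_\pm$, every subject has $\tau_i(e_0)=\pm R$. Moreover, $\mathbb E\theta=\pm Re_0$ and $\mathbb E|\theta-\mathbb E\theta|^2\le p\sigma^2/\lambda$.*

*The records can be generated by a trial with independent fair treatment assignments, whose raw data also have the same law in both populations.*

The two populations have opposite mean effects and opposite correlations between pairs of random effects. The covariate makes these two differences cancel in every one-step predictive distribution. Appendix B proves Theorems 3 and 4.

**Corollary 2 (More subjects do not remove the cost).** *Consider the setting of Theorem 4, with no history for the new subject. The following statements hold for any number of observed subjects.*

*(a) Over pairs in $\mathcal P(\Gamma,\eta)$ with the same record law, the supremum of the 2-Wasserstein distance between coefficient laws is $(1+o(1))\sigma\sqrt{\Gamma/\lambda}$. The same holds for the distance between their means, among laws with means.*

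*(b) A confidence band with coverage at least $1-\alpha$ under both $P_+$ and $P_-$ has half-width at least $R$ at $e_0$, with probability at least $1-2\alpha$.*

*(c) Suppose a prediction band has coverage at least $1-\gamma$ under $P_+$. Under $P_-$, with probability at least $1-\gamma$, it extends at least $(1-o(1))\sigma\sqrt{\Gamma/\lambda}$ beyond the oracle band with center $\tau$, unit scale and any fixed level $a<1$.*

*Proof.* Theorem 2(a), Theorem 4 and (4) give (a). In (b), the band has the same law in both populations. It therefore contains both $R$ and $-R$ at $e_0$ with probability at least $1-2\alpha$.

In (c), the band contains $R$ at $e_0$ with probability at least $1-\gamma$, under either population. The oracle interval under $P_-$ is $[-R\pm q(a)]$. Markov's inequality gives $q(a)^2\le p\sigma^2/\{\lambda(1-a)\}=o(R^2)$. □

**Remark 1.** Feedback is essential to Theorem 4. Suppose instead that the errors are independent $N(0,\sigma^2)$ conditional on $\theta$ and the complete design, and that $V\succeq\lambda I$. The least-squares estimator then satisfies
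$$\mathbb E\exp\{\mathrm i\,v^\top\widehat\theta_{\rm LS}+\sigma^2v^\top V^{-1}v/2\}=\mathbb E\exp(\mathrm i\,v^\top\theta).$$
The record law therefore determines the coefficient law.

## 4 EXAMPLES

### 4.1 Three visits

Let $\sigma=1$, $R>0$ and $\theta=(\omega R,\xi,-\omega\xi)$, where $\xi\sim N(0,1)$ and $\omega\in\{-1,1\}$. With independent standard normal noise, use
$$x_1=(0,1,0),\qquad x_2=\Big(\frac{y_1}{2R},0,1\Big),\qquad x_3=\Big(\frac{y_2}{3R},1,0\Big).$$
For either sign, $y_1$, $y_2$ and $y_3-y_1/2$ are independent centered normal variables with variances $2$, $3/2$ and $4/3$. The design has full rank almost surely, but the sign of the mean effect is unidentified. Theorem 4 continues this construction until the design reaches the prescribed information level.

### 4.2 Finite radii

Table 2 compares the noise terms in (6), with the gain tuned in advance for $L_t=\Gamma$. Its entries are evaluations of (1).

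Table 2: Radii at $\sigma=1$ and $\eta=.01$, omitting the common starting-value term.

| $\Gamma$ | Optimal gain | Ridge | Damped | Ratio |
|---|---|---|---|---|
| 20 | .689 | 5.40 | 4.59 | .85 |
| 100 | .596 | 10.45 | 7.25 | .69 |
| 1000 | .533 | 31.77 | 17.99 | .57 |

## 5 DISCUSSION

Under unrestricted feedback, recovering each subject separately loses nothing to first order in the worst case, provided that the recovery is damped. Randomized treatment, Gaussian random effects and knowledge of the feedback rule do not remove the remaining width.

The sharp constants require $\Gamma/p\to\infty$, so they concern designs whose information is very uneven across directions. We do not determine the constants when $\Gamma/p$ is bounded. The lower bounds also do not justify wide bands under exogenous designs, such as those in the source paper's experiments. There, least squares remains preferable to damping.

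The upper bounds assume an exact dictionary and a known noise bound. Theorem 4 uses a random stopping time so that every design is informative. Truncating at a fixed number of visits preserves the equality of the record laws, but can leave some designs below level $\lambda$.

## REFERENCES

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *International Conference on Artificial Intelligence and Statistics*.

Anonymous (2027). Covariance-robust and conformal bands for longitudinal functional treatment effects. Submission to ICLR 2027.

Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies*, 79, 987–1020.

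Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics*, 226, 4–20.

Clerico, E., Flynn, H., Kotłowski, W., and Neu, G. (2025). Confidence sequences for generalized linear models via regret analysis. Preprint.

de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *The Annals of Probability*, 32, 1902–1933.

Flynn, H., Reeb, D., Kandemir, M., and Peters, J. (2023). Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. *Advances in Neural Information Processing Systems*, 36.

Jun, K.-S. and Kim, J. (2024). Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. *International Conference on Machine Learning*.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. Preprint, subsequently revised.

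Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10, 154–166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*.

Lee, W. (2025). Identification and estimation of dynamic random coefficient models. Preprint.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. *Advances in Neural Information Processing Systems*, 36.

Major, P. and Révész, P. (1973). A limit theorem for the Robbins–Monro approximation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 27, 79–86.

Qian, T., Klasnja, P., and Murphy, S. A. (2020). Linear mixed models with endogenous covariates: modeling sequential treatment effects with application to a mobile health study. *Statistical Science*, 35, 375–390.

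Wei, C. Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *The Annals of Statistics*, 15, 1667–1682.

Zheng, M., Zhou, W., and Zhu, S. (2026). Conformal inference for latent variables. arXiv:2608.03607.

## A RECOVERY DETAILS

*Proof of Theorem 1.* Rescale so that $\sigma=1$. Put $D_t=\vartheta_t-\theta$ and $Z_t=\|D_t\|_{A_t}^2$. Consider a visit with $x_t\ne0$, and write
$$z=(1+q_t)^{-1},\qquad f=x_t^\top D_{t-1},\qquad f'=z^gf+(1-z^g)\nu_t.$$
Define $D^\perp=D_{t-1}-(f/q_t)A_{t-1}^{-1}x_t$, so that $x_t^\top D^\perp=0$. The update (2) gives $D_t=D^\perp+(f'/q_t)A_{t-1}^{-1}x_t$. Consequently,
$$Z_{t-1}=\|D^\perp\|_{A_{t-1}}^2+\frac{zf^2}{1-z},\qquad Z_t=\|D^\perp\|_{A_{t-1}}^2+\frac{(f')^2}{1-z}.\tag{8}$$

Let $G$ be an independent standard normal variable. For predictable $a,d$ with $d^2<1$, Assumption 1 gives
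$$\mathbb E\big[e^{(a+d\nu_t)^2/2}\mid\mathcal G_{t-1}\big]=\mathbb E\big[e^{G(a+d\nu_t)}\mid\mathcal G_{t-1}\big]\le\frac{1}{\sqrt{1-d^2}}\exp\Big\{\frac{a^2}{2(1-d^2)}\Big\}.\tag{9}$$

Suppose $g>1/2$, and put $c=(2g-1)/g^2$. Cauchy–Schwarz gives
$$\Big(\frac{1-z^g}{g}\Big)^2=\Big(\int_z^1s^{g-1}ds\Big)^2\le(1-z)\frac{1-z^{2g-1}}{2g-1}.$$
Take $a=z^gf\sqrt{c/(1-z)}$ and $d=(1-z^g)\sqrt{c/(1-z)}$. The preceding inequality says that $1-d^2\ge z^{2g-1}$. Hence (9) implies
$$\mathbb E\Big[\exp\Big\{\frac{c(f')^2}{2(1-z)}\Big\}\,\Big|\,\mathcal G_{t-1}\Big]\le z^{-(2g-1)/2}\exp\Big\{\frac{czf^2}{2(1-z)}\Big\}.$$
By (8) and the identity $L_t-L_{t-1}=-\log z$, the process
$$\exp\{c(Z_t-Z_0)/2-(2g-1)L_t/2\}$$
is a nonnegative supermartingale starting at one. Ville's inequality bounds the probability that it ever exceeds $1/\eta$ by $\eta$. Rearranging proves (6).

Now let $g=1/2$. Assumption 1 implies that $\nu_t$ has conditional mean zero and conditional variance at most one. Thus (8) gives
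$$\mathbb E(Z_t\mid\mathcal G_{t-1})\le Z_{t-1}+\frac{(1-\sqrt z)^2}{1-z}.$$
The last term equals $\tanh(-\frac14\log z)$, which is at most $(L_t-L_{t-1})/4$. If $Z_0=0$, then $\mathbb EZ_t\le\mathbb EL_t/4$. Both sequences are eventually constant, so Fatou's lemma proves (7). □

*Proof of Corollary 1.* Suppose $V\succeq\lambda I$. The difference between two runs of (2) follows (8) with $f'=z^gf$. Since $z^{2g}\le z$, its squared norm does not increase. Therefore
$$\|F(v)-F(v')\|_V\le\|F(v)-F(v')\|_{A_\infty}\le\sqrt{\lambda_0}\,|v-v'|\le\epsilon\|v-v'\|_V.$$
This proves existence and uniqueness of the fixed point. It also gives
$$(1-\epsilon)\|\widehat\theta-\theta\|_V\le\|F(\theta)-\theta\|_{A_\infty}.$$
Each eigenvalue $\mu$ of $V/\lambda$ is at least one, so $1+\mu/\epsilon^2\le\mu(1+\epsilon^{-2})$. Hence
$$L_\infty\le\Lambda+p\log(1+\epsilon^{-2}).$$
Both conclusions follow by applying Theorem 1 with $\vartheta_0=\theta$. This starting value is used only in the analysis. □

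## B LOWER-BOUND DETAILS

Rescale so that $\sigma=\lambda=1$. For fixed $\beta\in(0,1]$, define
$$v_\beta=\frac1{\beta(1+\beta)^2},\qquad\kappa_\beta=\frac{(1-\beta)^2}{2\beta(1+\beta)}.$$
Constants in $O(\cdot)$ may depend on $\beta$, but not on the dimension or the number of visits.

### B.1 Two systems with the same observations

Let $\xi$ and all $\nu_t,\nu'_t$ be independent standard normal variables. Set
$$\pi_t=1+t\beta(1+\beta),\qquad\pi'_t=\pi_{t-1}+\beta^2,\qquad a_0=d_0=0.$$
For $\omega\in\{-1,1\}$, define round $t$ by
$$\begin{aligned}
h_t&=\xi-a_{t-1}+\omega d_{t-1},&y_t&=a_{t-1}+\beta h_t+\nu_t,&a_t&=a_{t-1}+\frac{\beta(y_t-a_{t-1})}{\pi'_t},\\
h'_t&=\xi-a_t+\omega d_{t-1},&y'_t&=d_{t-1}-\omega\sqrt\beta\,h'_t+\nu'_t,&d_t&=d_{t-1}+\frac{\sqrt\beta(y'_t-d_{t-1})}{\pi_t}.
\end{aligned}\tag{10}$$
Write $Q_\omega$ for the law of this system, or of several independent copies. The maps from the observations $(y_t,y'_t)$ to $(a_t,d_t)$ do not involve $\omega$.

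**Lemma 1 (Common observation law).** *The law of $(y_t,y'_t)_{t\ge1}$ is the same under $Q_+$ and $Q_-$. The sequences $(a_t)$ and $(d_t)$ are independent centered Gaussian processes with independent increments, and*
$$\operatorname{Var}(a_t-a_{t-1})=\frac{\beta^2}{\pi_{t-1}\pi'_t},\qquad\operatorname{Var}(d_t-d_{t-1})=\frac{\beta}{\pi'_t\pi_t}.$$
*The sequence $(h_t)$ is centered Gaussian, with $\operatorname{Cov}(h_s,h_t)=1/\pi_{\max(s,t)-1}$.*

*Proof.* We show by induction that, given the observations before round $t$,
$$\xi\sim N(a_{t-1}-\omega d_{t-1},\,1/\pi_{t-1}).$$
This holds for $t=1$. Given the claim, $y_t-a_{t-1}$ is conditionally $N(0,\pi'_t/\pi_{t-1})$. Gaussian conditioning on it changes the law of $\xi$ to $N(a_t-\omega d_{t-1},1/\pi'_t)$.

Next, $y'_t-d_{t-1}$ is conditionally $N(0,\pi_t/\pi'_t)$. Conditioning on it raises the precision by $\beta$, to $\pi_t$, and changes the mean by $-\omega(d_t-d_{t-1})$. This completes the induction.

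The conditional laws of the two innovations depend on neither the past nor $\omega$. All innovations are therefore independent, and they determine the observations by the same map for both signs. The increment variances follow from (10). Finally, for $s\le t$, the difference $h_s-h_t$ is determined by observations before round $t$, and is thus orthogonal to $h_t$. □

### B.2 The Gram matrix

Let $(w_{j,t})_{t\ge0}$, for $1\le j\le J$, be independent centered Gaussian processes with independent increments. Suppose $w_{j,0}=0$ and, uniformly in $j$,
$$\operatorname{Var}(w_{j,t}-w_{j,t-1})=v_\beta t^{-2}+O(t^{-3}).\tag{11}$$
By Lemma 1, this holds for $w_t=d_{t-1}$. When $\beta=1$, it also holds for $w_t=a_t$.

Let $V_n$ be the Gram matrix of the queries $(w_{j,t}/R)e_0+e_j$, for $j\le J$ and $t\le n$. Define
$$\bar w_{j,n}=\frac1n\sum_{t\le n}w_{j,t},\qquad W_n=\sum_{j\le J}\sum_{t\le n}(w_{j,t}-\bar w_{j,n})^2.$$

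**Lemma 2 (Information in the confounded direction).** *For $n\ge2$,*
$$\mathbb EW_n=J\{v_\beta\log n+O(1)\},\quad\mathbb E(W_n-\mathbb EW_n)^4=O(J^2\log^2n),\quad\mathbb E|\bar w_n|^4=O(J^2).$$
*Moreover, $\det V_n=n^JW_n/R^2$, and*
$$\min(\sqrt{W_n},\,R\sqrt n)\ge R+|\bar w_n|\quad\Longrightarrow\quad V_n\succeq I.\tag{12}$$

*Proof.* By (11), each process has a limit $w_{j,\infty}$ and bounded variance. The latter fact gives the bound on $\bar w_n$. The variables $w_{j,t}-w_{j,\infty}$ have covariance matrix
$$\Sigma_{st}=k_{\max(s,t)},\qquad k_t=v_\beta/t+O(t^{-2}).$$
For indices at most $n$,
$$\operatorname{tr}\Sigma=v_\beta\log n+O(1),\qquad\frac1n\sum_{s,t}\Sigma_{st}=O(1),\qquad\|\Sigma\|_F^2=\sum_t(2t-1)k_t^2=O(\log n).$$
Subtracting the sample mean is an orthogonal projection. This gives the stated mean of $W_n$, and $\operatorname{Var}W_n=O(J\log n)$. The fourth central moment of a quadratic form in centered Gaussian variables is at most fifteen times its squared variance.

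The quadratic form of $V_n$ at $(f_0,f)\in\mathbb R\times\mathbb R^J$ equals
$$f_0^2W_n/R^2+n|f+f_0\bar w_n/R|^2.$$
This gives the determinant. It also gives (12), because
$$|(f_0,f)|\le(1+|\bar w_n|/R)\,|(f_0,f+f_0\bar w_n/R)|.\qquad\square$$

Fix $0<\delta<1/2$ and choose
$$L=\Gamma/J,\qquad N=\lceil e^{(1-\delta)L}\rceil,\qquad R=(1-\delta)\sqrt{v_\beta\Gamma}.\tag{13}$$
As $L\to\infty$, Lemma 2 gives $W_N=(1-\delta+o_p(1))v_\beta\Gamma$ and $|\bar w_N|=o_p(\sqrt\Gamma)$, uniformly in $J$. Since $\sqrt{1-\delta}>1-\delta$, the condition in (12) holds with probability tending to one. Also,
$$\log\det V_N=(1-\delta)\Gamma+O(J)+O_p(1).$$
Therefore
$$\mathbb P\{V_N\succeq I,\ \log\det V_N\le\Gamma\}\longrightarrow1.\tag{14}$$

### B.3 Proof of Theorem 4

**Construction.** Take $\beta=1$, so that $v_\beta=1/4$. Let $J=2\lfloor(p-1)/2\rfloor$ and use (13). For independent standard normal variables $\xi_j$, set
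$$\theta=\omega Re_0+\sum_{j=1}^{J/2}\xi_j(e_{2j-1}-\omega e_{2j}).$$
If one coordinate remains, query its unit vector once. This contributes a separate diagonal entry one to the Gram matrix.

Run one copy of (10) for each pair. In round $t$, its two successive queries are
$$\frac{d_{t-1}}Re_0+e_{2j-1},\qquad\frac{a_t}Re_0+e_{2j}.$$
Their inner products with $\theta$ are $a_{t-1}+h_t$ and $d_{t-1}-\omega h'_t$, respectively. Thus $y_t$ and $y'_t$ in (10) are exactly their labels. The query rule does not involve $\omega$.

Stop after round $T=\min\{n\ge N:V_n\succeq I\}$. Lemma 1 shows that the stopped records have the same law for both signs. Property 3 follows from the definition of $\theta$.

**Information budget.** By (14), $\mathbb P(T=N,\ \Lambda\le\Gamma)\to1$. It remains to show that $T$ is finite and $\mathbb E\Lambda\le\Gamma$.

Let $s\ge64L$ and $n=\lfloor e^s\rfloor$, with $L$ large. The fourth-moment bounds in Lemma 2 show that
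$$W_n\ge v_\beta Js/2,\qquad|\bar w_n|^2\le v_\beta Js/64,$$
except with probability $O(s^{-2})$. On this event $R+|\bar w_n|\le\sqrt{v_\beta Js}/4$, and (12) applies. Hence $\mathbb P(\log T>s)=O(s^{-2})$. In particular, $T$ is finite almost surely, and
$$\mathbb E\log T\le\log N+64L\,\mathbb P(T>N)+O(1/L)=(1-\delta+o(1))L.$$

Next,
$$W_T\le T^{1/L}\sum_{j\le J}\sum_{t\ge1}t^{-1/L}(w_{j,t}-w_{j,\infty})^2.$$
The double sum has expectation $O(JL)=O(R^2)$. Jensen's inequality therefore bounds $\mathbb E\log(W_T/R^2)$ above by a constant. The determinant formula gives
$$\mathbb E\Lambda\le J\,\mathbb E\log T+O(1)\le(1-\delta+o(1))\Gamma.$$
Both populations eventually belong to $\mathcal P(\Gamma,\eta)$. Letting $\delta$ decrease sufficiently slowly gives the stated value of $R$.

**Bounded queries.** Return to the original units. Replace a query $x$ by $K=\lceil|x|^2\rceil$ queries at $x/\sqrt K$. These lie in the unit ball and contribute the same Gram matrix. The sum of their labels, divided by $\sqrt K$, has the conditional law of the original label. The orthogonal contrasts are independent noise. Using the normalized sums in the rule therefore preserves equality of the record laws.

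**Randomized trial.** Let the assignments $A^{\rm tr}_t$ be independent fair coins, and generate
$$Y_t=(A^{\rm tr}_t-\tfrac12)x_t^\top\theta+\varepsilon_t,\qquad\varepsilon_t\sim N(0,\sigma^2/4),$$
with independent innovations. The inverse-propensity weighted label is $y_t=4(A^{\rm tr}_t-\frac12)Y_t$. Its noise is $N(0,\sigma^2)$ and, by symmetry, is independent of the assignments. The raw data are thus the same function of the record and independent coins in both populations. □

### B.4 Proof of Theorem 3

**Upper bound.** Corollary 1 and the tuning in Section 2.3 give
$$r^*\le\frac{\rho(\Gamma',\ell)}{1-\epsilon}\le\frac{\sqrt{\Gamma'/\Gamma}}{1-\epsilon}\,\rho(\Gamma,\ell).$$
The multiplying factor tends to one and does not depend on $\eta$.

**A family of lower bounds.** Fix $\beta\in(0,1]$ and $\delta\in(0,1/2)$. Take $J=p-1$, use (13), and set
$$\theta=\omega Re_0+\sum_{j\le J}\xi_je_j.$$
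For each $j$, run $N$ rounds of (10), replacing only the equation for $y_t$ by
$$y_t=a_{t-1}+h_t+\nu_t.$$
Call the resulting law $P_\omega$. Now $y_t$ is the label of the query $(d_{t-1}/R)e_0+e_j$. The variables $y'_t$ are auxiliary variables generated by the design. Thus $P_\omega$ satisfies Assumption 1 with Gaussian noise.

Compare $P_\omega$ with the unmodified law $Q_\omega$, on the space of all $\xi_j,y_{j,t},y'_{j,t}$. Only the conditional laws of the $y_{j,t}$ differ. In terms of the noise under $Q_\omega$,
$$\log\frac{dQ_\omega}{dP_\omega}=\frac{(1-\beta)^2}{2}\sum_{j,t}h_{j,t}^2-(1-\beta)\sum_{j,t}h_{j,t}\nu_{j,t}.$$
By Lemma 1, the first sum has mean $J\log N/\{\beta(1+\beta)\}+O(J)$ and variance $O(J\log N)$. The second sum is a centered martingale with variance $O(J\log N)$. Consequently,
$$Q_\omega\Big\{\log\frac{dQ_\omega}{dP_\omega}\le\kappa_\beta\Gamma\Big\}\longrightarrow1.\tag{15}$$
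For $\beta<1$, this uses the slack $\delta$ in (13). For $\beta=1$, the likelihood ratio is identically one.

Given any estimator, define
$$E_\omega=\{V\succeq I,\ \Lambda\le\Gamma,\ |e_0^\top\widetilde\theta-\omega R|\ge R\}.$$
These events depend only on the record, and their union is the event in (14). The record has the same law under $Q_+$ and $Q_-$. Hence $Q_\omega(E_\omega)\ge1/2-o(1)$ for at least one sign. By (15), for that sign,
$$P_\omega(E_\omega)\ge(\tfrac12-o(1))e^{-\kappa_\beta\Gamma}.$$
On $E_\omega$, both losses in the theorem are at least $R$. Thus, for all sufficiently large $\Gamma/p$,
$$\eta\le\tfrac14e^{-\kappa_\beta\Gamma}\quad\Longrightarrow\quad r^*\ge(1-\delta)\sqrt{v_\beta\Gamma}.\tag{16}$$

**Matching the radius.** The function $x\mapsto\rho(1,x)^2$ is a finite infimum of nondecreasing affine functions on $[0,\infty)$. It is therefore continuous, and its value at zero is $1/4=v_1$. For $\beta<1$, substituting $g=1/(1+\beta)$ in (1) gives
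$$\rho(1,\kappa_\beta)^2\le\frac1{(1+\beta)^2}\Big(1+\frac{1-\beta}{\beta}\Big)=v_\beta.\tag{17}$$
Also, $\rho(\Gamma,\ell)=\sqrt\Gamma\,\rho(1,\ell/\Gamma)$, and $\kappa_\beta$ takes every value in $[0,\infty)$.

To prove the uniform lower bound, it suffices to consider sequences along which $\ell/\Gamma\to x\in[0,\infty]$.

If $x=0$, apply (16) with $\beta=1$, using $\eta\le1/4$, and let $\delta\downarrow0$.

If $0<x<\infty$, choose $\beta$ with $\kappa_\beta<x$. The condition in (16) eventually holds. Apply (17), and then let $\kappa_\beta\uparrow x$ and $\delta\downarrow0$.

If $x=\infty$, query each coordinate once, so that $V=I$ and $\Lambda=0$. For $\theta=\pm Re_0$ with Gaussian noise, every test has an error probability of at least $\Phi(-R)$ under one of the two hypotheses, where $\Phi$ is the standard normal distribution function. Hence
$$r^*\ge\Phi^{-1}(1-\eta)=(1+o(1))\sqrt{2\ell}.$$
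Since $\rho(\Gamma,\ell)^2\le\Gamma+2\ell=(2+o(1))\ell$, this proves the remaining case. □
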